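# Does Locality Survive Tolerance in Distributed Uniformity Testing?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In local uniformity testing, each of $k$ nodes draws samples from an unknown distribution on $n$ elements, and the network rejects if some node raises an alarm, or more generally if $T$ nodes do. Meir, Minzer and Oshman showed that such rules save few samples when the network is not too large. Some restriction on $k$ is unavoidable, because very large networks do save samples.

We show that the restriction disappears when the nodes use private coins and the tester must be *tolerant*: it must accept distributions that are $\eta$-close to uniform and reject those that are $\varepsilon$-far. For fixed $0<\eta<\varepsilon\le 1/4$ and thresholds up to a small constant times $n$, the nodes need $\Omega(n/\log n)$ samples each, *however many nodes there are*. A single node can solve the problem with this many samples.

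We also determine the dependence on the parameters. Let $\rho=\eta/\varepsilon^2$ and $m=n\eta^2/\varepsilon^2$. For $\varepsilon\le1/4$, $C\varepsilon/\sqrt n\le\eta\le\varepsilon/C$ and $T\le m/C$, where $C$ is an absolute constant, the optimal number of samples per node, over all network sizes, is
$$\Theta\left(n\cdot\min\left\{\rho,\ \rho^2,\ \frac{\rho+\rho^2}{\log m}\right\}\right).$$
The restriction to private coins is necessary: with shared coins and enough nodes, $O(1/\varepsilon)$ samples per node suffice when $\eta\le\varepsilon/36$.

**KEYWORDS:** distributed computing, uniformity testing, tolerant testing

## 1 INTRODUCTION

A distribution tester receives samples from an unknown distribution $\mu$ and decides whether $\mu$ fits a given model. In a network this work can be divided among many nodes. The simplest arrangement is the *AND rule*: every node inspects its own samples, and one alarm makes the network reject. No messages are needed while all is well.

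A real source never fits its model exactly, and a useful alarm should stay silent under small deviations. This paper studies what that requirement costs.

**Tolerant uniformity testing.** Let $U_n$ be the uniform distribution on $[n]$. Call $\mu$ *close* if $\|\mu-U_n\|_1\le\eta$, and *far* if $\|\mu-U_n\|_1\ge\varepsilon$. An *$(\eta,\varepsilon)$-tester* accepts close distributions and rejects far ones, each with probability at least $2/3$.

A centralized tester needs $\Theta(\sqrt n/\varepsilon^2)$ samples when $\eta=0$ [11], and $\Theta(n/\log n)$ samples when $0<\eta<\varepsilon$ are fixed [13, 14]. For $\eta$ at most a small constant times $\varepsilon$, Canonne, Jain, Kamath and Li [4] showed that the centralized complexity is
$$\frac{\sqrt n}{\varepsilon^2}+n\cdot\max\{\rho,\rho^2\},\qquad \rho=\frac{\eta}{\varepsilon^2},\tag{1}$$
up to a factor $O(\log n)$.

**Local testers.** For $\eta=0$, Fischer, Meir and Oshman [5] gave an AND-rule tester with $O(\sqrt n/(k^{\Theta(\varepsilon^2)}\varepsilon^2))$ samples at each of $k$ nodes. Meir, Minzer and Oshman [10] proved a lower bound of $\Omega(\sqrt n/(\varepsilon^2\log^2k))$ for $k\le2^{c/\varepsilon}$. They proved a related bound, for $k\le\sqrt n$ and small $T$, for the *$T$-threshold rule*, which rejects when at least $T$ nodes raise an alarm. Their only bound for unrestricted $k$ says that one sample per node is not enough under the AND rule.

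Thus, without tolerance, a sufficiently large network makes up for a weak decision rule. We ask:

1. Is this still true for tolerant testers?
2. If nodes are free, how many samples per node does a given amount of tolerance require?

**Our techniques.** Centralized lower bounds construct a mixture of close distributions and a mixture of far ones whose samples are nearly indistinguishable. This is not enough here. A network of $k$ nodes can react to events of probability $1/k$, and we place no bound on $k$. We therefore need the close mixture to *dominate* the far one: every outcome, however rare, must be almost as likely under the former as under the latter.

We first obtain domination for a single domain element, using a contour integral. The product of these measures gives a little weight to distributions that are not close, and a large network could exploit it. We remove this weight in two ways. For outcomes without many collisions, we transport each far distribution to a close one, element by element, at a controlled $\ell_1$ cost. For outcomes with many collisions, we show that planting a few heavy elements explains the samples even better than the far distribution does.

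**Contributions.** Our answer to the first question is negative.

**Theorem 1.1.** *Fix $0<\eta<\varepsilon\le1/4$. There is $c>0$ such that for all large $n$, all $k$, and all $1\le T\le cn$, every private-coin $(\eta,\varepsilon)$-tester with $k$ nodes and the $T$-threshold rule uses at least $cn/\log n$ samples per node.*

The AND rule is the case $T=1$. With an unrestricted decision rule, $O(n^2)$ nodes with one sample and one output bit each can learn $\mu$ to constant accuracy [1]. So locality raises the cost per node from one sample to the full centralized complexity.

For the second question, define
$$m=\frac{n\eta^2}{\varepsilon^2},\qquad Q=n\cdot\min\left\{\rho,\ \rho^2,\ \frac{\rho+\rho^2}{\ln m}\right\}.$$
We work in the range
$$\varepsilon\le\frac14,\qquad \frac{C_0\,\varepsilon}{\sqrt n}\le\eta\le\frac{\varepsilon}{C_0},\tag{2}$$
where $C_0$ is a sufficiently large absolute constant.

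**Theorem 1.2.** *Assume (2), and let $1\le T\le m/C_0$. For every $k$, a private-coin $(\eta,\varepsilon)$-tester with $k$ nodes and the $T$-threshold rule uses $\Omega(Q)$ samples per node.*

**Theorem 1.3.** *Assume (2). There is a private-coin $(\eta,\varepsilon)$-tester with the AND rule, $q=O(Q)$ samples per node, and $n^q$ nodes.*

The networks in Theorem 1.3 are enormous. Their purpose is to show that Theorem 1.2 is the best bound that holds for all $k$. This applies to every threshold in its range, since we can add $T-1$ nodes that always reject. There are three regimes:

| Tolerance | Samples per node |
|---|---|
| $\rho\le1/\ln m$ | $\Theta(n\rho^2)$ |
| $1/\ln m\le\rho\le\ln m$ | $\Theta(n(\rho+\rho^2)/\ln m)$ |
| $\rho\ge\ln m$ | $\Theta(n\rho)$ |

Up to logarithmic factors, unlimited nodes remove the first term of (1) and turn its maximum into a minimum.

Finally, the lower bounds cannot be extended to shared randomness.

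**Theorem 1.4.** *If $\varepsilon\le 1$ and $\eta\le\varepsilon/36$, there is a shared-coin $(\eta,\varepsilon)$-tester with the AND rule, $q=O(1/\varepsilon)$ samples per node, and $2n^q$ nodes.*

### 1.1 Related Work

Distributed uniformity testing was introduced in [1, 5], and [9] gives a common framework for collision-based testers. The closest work to ours is [10]. Both [5] and [10] analyze the AND rule through the nodes' rejection probabilities, which is also our starting point. We know of no earlier lower bound for tolerant local testing that grows with $n$ and holds for every $k$.

Tolerant testing was formalized in [12]. For distributions it is studied in [4, 6, 13, 14], and [7] treats Gaussian and density models. The role of $\rho$ was identified in [4]. Our hard distributions combine Paninski's perturbation [11] with the method of matching Poisson mixtures [4, 13, 15]. Valiant and Valiant [13] already built such mixtures from the zeros of special functions. The new ingredient is domination on all outcomes by a mixture of close distributions only.

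One of our testers follows the idea of estimating a smooth approximation to a non-smooth functional [8, 14]. The shared-coin tester borrows random rescaling from precision sampling [2, 3].

## 2 PRELIMINARIES

**The model.** Each of $k$ nodes, or *players*, receives $q\ge1$ independent samples from $\mu$ and decides whether to raise an alarm. Different players may run different algorithms. Except in Section 7.2 their coins are private, so their decisions are independent given $\mu$.

**Notation.** The letters $c,C$ and the $O(\cdot)$ notation stand for positive absolute constants. We write $[u]$ for the unit point mass at a real number $u$, and set $\Delta(u)=|u-1|$. The positive and negative parts of a signed measure $\sigma$ are $\sigma_+$ and $\sigma_-$, and $|\sigma|=\sigma_++\sigma_-$.

**Poisson probabilities.** Given $\lambda>0$, let
$$g_j(u)=e^{-\lambda u}\frac{(\lambda u)^j}{j!}.$$
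On $[0,\infty)$ this function increases up to $u=j/\lambda$ and then decreases. For complex $z$,
$$|g_j(z)|=g_j(|z|)\,e^{\lambda(|z|-\operatorname{Re}z)}.\tag{3}$$

## 3 THE HARD DISTRIBUTIONS

We describe a distribution by a weight vector $v\in[0,\infty)^n$, which represents $v/\|v\|_1$. The uniform distribution has all weights equal to $1$.

Call $h>0$ *admissible* if $h\ge4$ or $1/h$ is an integer. Fix an admissible $h$, an amplitude $0<\delta\le1/2$, and $L\ge1$. Put
$$H=h+h^2,\qquad b=H/20,\qquad p=\delta^2/H^2.$$
Throughout Sections 3–5 we assume that $p$ is below a small absolute constant, so that in particular $b\ge2\delta$. We also assume
$$\lambda h^2L\le\tfrac12,\qquad \lambda(H+H^2)\le1.\tag{4}$$

**Claim 3.1.** *There are a finite signed measure*
$$\sigma=a_+[1+\delta]+a_-[1-\delta]-[1]+\sigma'$$
*and a positive measure $\tau$ on $[0,\infty)$, neither depending on $\lambda$, such that:*

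1. *$\sigma'$ is supported on $\{\Delta\ge b\}$, the total mass of $\tau$ is $O(pe^{-L})$, and $(|\sigma'|+\tau)(\Delta\ge t)\le Cp(H/t)^3$ for all $t\ge b$.*
2. *$\int P\,d\sigma=0$ for every polynomial $P$ of degree at most $2$.*
3. *$\int g_j\,d\sigma\le\int g_j\,d\tau$ for every $j\ge0$.*

*Proof.* Let $y_*$ be the least multiple of $h$ that is at least $1+h$. Define
$$D(z)=(z-y_*^2)\cos\frac{\pi\sqrt z}{h},\qquad R(z)=\frac{\delta^2D(1)}{(z-1)\big((z-1)^2-\delta^2\big)D(z)}.$$
The function $D$ is entire, and $|D(1)|\le4H$. Its zeros are simple. They are $y_*^2$ and $y_l^2$, where $y_l=(l+\frac12)h$ for $l\ge0$. By admissibility, each of these values of $y$ satisfies $|y-1|\ge h/4$. Hence
$$\Delta(y^2)\ge\tfrac h4\max\{1,\tfrac h4\}\ge b.$$

Let $\sigma$ give each pole of $R$ a mass equal to its residue. The residue at $1$ is $-1$, so $\sigma$ has the stated form.

*Tails of $\sigma'$.* Suppose $y\in\mathbb C$ satisfies $|y\pm y_*|\ge h/2$. Since $y_*-1\le2h$, we have $|y\pm1|\le5|y\pm y_*|$. If also $z=y^2$ has $|z-1|\ge b$, it follows that
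$$\left|R(z)\cos\frac{\pi y}{h}\right|\le\frac{C\delta^2H}{|z-1|^4}.\tag{5}$$
In particular, the residue at $y_l^2$ has absolute value at most $C\delta^2H\cdot hy_l/\Delta(y_l^2)^4$.

The interval $[l^2h^2,(l+1)^2h^2]$ has length $2hy_l$. Each of its points $u$ satisfies $|\sqrt u\pm1|\le3|y_l\pm1|$, and therefore $\Delta(u)\le9\Delta(y_l^2)$. Thus the sum of $hy_l$ over all $l$ with $\Delta(y_l^2)\le r$ is $O(r)$. Summing over dyadic ranges of $r$, the residues with $\Delta(y_l^2)\ge t$ have total absolute value
$$O(\delta^2H/t^3)=O(p(H/t)^3).$$
The remaining pole $y_*^2$ has $\Delta\le4H$ and residue $O(p)$.

*Moments.* For an integer $J$, let
$$\Omega(J,t)=\{y^2:\ |\operatorname{Re}y|<Jh,\ |\operatorname{Im}y|<t\}.$$
Recall that $|\cos(x+it)|^2=\cos^2x+\sinh^2t$. On the boundary of $\Omega(J,Jh)$ the cosine in $D$ therefore has modulus at least $1$. As $J\to\infty$ with the other parameters fixed, $PR$ decays like $J^{-4}$ there, while the length of the boundary grows like $J^2$. The residue theorem gives item 2.

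*The measure $\tau$.* Apply the residue theorem to $g_jR$ on $\Omega(J,Lh)$, and let $J\to\infty$. By (3), $g_j$ is bounded on these regions, so the integral over the closing arc vanishes. We obtain
$$\left|\int g_j\,d\sigma\right|\le\frac1{2\pi}\int_\Gamma|g_j(z)R(z)|\,|dz|,\qquad\Gamma=\{(x+iLh)^2:x\in\mathbb R\}.$$
On $\Gamma$ we have $|z|-\operatorname{Re}z=2L^2h^2$, so $|g_j(z)|\le e^Lg_j(|z|)$ by (3) and (4). Let $\tau$ be the image of the measure $e^L|R(z)|\,|dz|/(2\pi)$ on $\Gamma$ under $z\mapsto|z|$. This gives item 3.

On $\Gamma$ we also have $|z-1|\ge h\max\{1,h\}\ge b$, and the cosine has modulus at least $\sinh(\pi L)\ge e^{2L}$. The parabola $\Gamma$ is convex, so its length inside a disc of radius $r$ is $O(r)$. Using (5) and summing dyadically again,
$$\int_{\Gamma\cap\{|z-1|\ge t\}}e^L|R|\,|dz|\le Ce^{-L}p(H/t)^3\qquad(t\ge b).$$
Since $\Delta(|z|)\le|z-1|$, both bounds on $\tau$ follow. □

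Items 1 and 2 imply
$$a_++a_-=1+O(p),\qquad a_+-a_-=O(pH/\delta)=O(\sqrt p),\qquad\int\Delta^{5/2}\,d|\sigma|=O(pH^{5/2}).\tag{6}$$
In particular, $a_\pm>0$.

We now add the same reserve of mass to both parts of $\sigma$. For a large absolute constant $M$, chosen in Section 5.1, let
$$\omega=Mp\sum_{i\ge0}2^{-5i/2}\big([1+2^ib]+[1-2^ib]\big),$$
omitting atoms at negative points. Define
$$\nu=\frac{\sigma_++\omega}{Z},\qquad\beta=\frac{\sigma_-+\tau+\omega}{Z},$$
where $Z=1+O(p)$ makes $\nu$ a probability measure. The total mass of $\beta$ is $1+O(pe^{-L})$, and
$$\int g_j\,d\nu\le\int g_j\,d\beta\qquad\text{for every }j.\tag{7}$$

We call the atoms $1\pm\delta$ of $\nu$ *regular* and the others *exceptional*. Exceptional atoms have $\Delta\ge b$, and $\nu(\Delta\ge t)\le Cp(H/t)^{5/2}$ for $t\ge b$. Together with (6), this gives
$$\int_{\Delta\ge b}\Delta\,d\nu=O(pH),\qquad\int\Delta^2d\nu=O(pH^2)=O(\delta^2),\qquad\bar v:=\int v\,d\nu=1+O(pH).\tag{8}$$
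Note that $pH=\delta\sqrt p$ is small.

We also need the likelihood ratio of the regular atoms against the weight $1$. Define
$$\ell(j)=\frac{a_+g_j(1+\delta)+a_-g_j(1-\delta)}{g_j(1)},\qquad\kappa(j)=\min\{\delta^2j^2,\delta j\}.$$

**Claim 3.2.** $\ln\ell(j)\le C(p+\kappa(j))$.

*Proof.* Put $x=\delta(j-\lambda)$. By (6),
$$\ell(j)\le a_+e^x+a_-e^{-x}\le\cosh x\cdot\big(1+Cp+C\sqrt p\,|\tanh x|\big).$$
Since $\sqrt p\,|\tanh x|\le p+\tanh^2x$, we get $\ln\ell(j)\le C(p+\min\{x^2,|x|\})$. Finally, $|x|\le\max\{\delta j,\delta\lambda\}$ and $\delta\lambda=\sqrt p\,\lambda H\le\sqrt p$. □

**Informal discussion.** A vector drawn from $\nu^n$ is typically far, because most of its weights are $1\pm\delta$. Under $\beta^n$ most weights equal $1$, and the typical distance from uniform is $O(pH)$. By (7), the second mixture dominates the first on every outcome. However, $\beta^n$ may explain a rare outcome mainly through its atypical vectors, which a tester need not accept. The main lemmas repair this.

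## 4 VIEWING THE PLAYERS' BEHAVIOR AS A POLYNOMIAL

For $x\in[n]^q$, let $f(x)$ be the sum, over all players, of the probability that the player raises an alarm on input $x$. The expected number of alarms is
$$A(\mu)=\mathop{\mathbb E}_{x\sim\mu^q}f(x).$$
This is a polynomial of degree $q$ with nonnegative coefficients. We will use no upper bound on $f$, so the number of players plays no further role.

A correct tester forces a gap in $A$. For the AND rule this is immediate: $A\le\ln(3/2)$ on close distributions and $A\ge2/3$ on far ones. A constant additive gap persists for every threshold.

**Lemma 4.1.** *There is an absolute $0<c_0\le 1/4$ such that every private-coin $T$-threshold tester has $A\le T-\frac12-c_0$ on close distributions and $A\ge T-\frac12+c_0$ on far ones.*

*Proof.* Let $X$ be a sum of independent bits with $\Pr[X\ge T]\le1/3$. We show that $\mathbb EX\le T-\frac12-c_0$. The second assertion then follows by complementing the bits.

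Put $s_i=\Pr[X\ge T+i]$ for $i\in\mathbb Z$. We may assume $s_0>0$, since otherwise $\mathbb EX\le T-1$. The law of $X$ is log-concave, and hence so is $(s_i)$. With $r=s_0/s_{-1}$ we therefore have $s_i\le s_0r^i$ for all $i$, which forces $r<1$. Thus $s_i\le\bar s_i:=\min\{1,r^i/3\}$, and
$$\mathbb EX-T+1=\sum_{i\ge0}s_i-\sum_{i<0}(1-s_i)=\Phi(r)-\sum_i(\bar s_i-s_i).$$
Here, writing $r_0=0$ and $r_l=3^{-1/l}$ for $l\ge1$,
$$\Phi(r)=\frac{r^{-l}}{3(1-r)}-l\qquad\text{for }r_l\le r\le r_{l+1}.$$

The function $\Phi$ is convex on each of these intervals. We have $\Phi(0)=1/3$ and $\Phi(r_1)=1/2$. The inequality $1/(1-e^{-x})\le1/x+1/2+x/12$ gives $\Phi(r_l)<0.37$ for $l\ge2$. It follows that $\Phi\le1/2$ everywhere, and that $\Phi\le0.49$ outside $[0.3,0.4]$.

So suppose $r\in[0.3,0.4]$. If $s_0\le0.3$, then $\bar s_0-s_0\ge1/30$ and we are done. Otherwise $\Pr[X=T]\ge0.18$. Every atom of a sum of independent bits has probability $O(\operatorname{var}(X)^{-1/2})$, so $\operatorname{var}(X)=O(1)$. Then
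$$\mathbb Ee^{2(X-\mathbb EX)}\le e^{5\operatorname{var}(X)}=O(1),$$
and since $\mathbb EX\le T$, we get $s_i=O(e^{-2i})$. For $i\ge0$ we have $\bar s_i\ge0.3^i/3$. Hence $\bar s_i-s_i$ is at least a positive constant for a suitable constant $i$. □

### 4.1 The Main Lemmas

The first lemma realizes (7) without moving any weight much farther from $1$.

**Lemma 4.2 (Transport).** *For every $j\ge0$ there is a Markov kernel $K_j$ such that, for all Borel sets $E$,*
$$\int g_j(v)K_j(v,E)\,d\nu(v)\le\int_Eg_j\,d\beta.$$
*Moreover, if $u\sim K_j(v,\cdot)$, then:*

1. *for exceptional $v$, we have $\Delta(u)\le32\Delta(v)$;*
2. *for regular $v$, we have $\Delta(u)\le H$, and $u=1$ with probability at least $\min\{1,1/\ell(j)\}$.*

The second lemma handles outcomes with many collisions.

**Lemma 4.3 (Planting).** *For every $B>0$, the following holds if $p$ and $\lambda(H+H^2)$ are small enough in terms of $B$, and $pn\ge1$. Let $I\subseteq[n]$, and let $N\in\mathbb Z_{\ge0}^n$ satisfy*
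$$\sum_xN_x\le2\lambda n,\qquad W:=\sum_{x\in I}\kappa(N_x)\ge4pn.$$
*If $S$ contains each element of $I$ independently with probability $p$, then*
$$\mathop{\mathbb E}_S\left[\mathbf 1_{|S|\le5pn}\prod_{x\in S}\frac{g_{N_x}(1+H)}{g_{N_x}(1)}\right]\ge e^{BW}.$$

## 5 PROOFS OF THE MAIN LEMMAS

### 5.1 Proof of Lemma 4.2

We first compare cumulative masses.

**Proposition 5.1.** *If $M$ is a large enough absolute constant, then for all $j\ge0$ and all $t=2^ib$ with $i\ge0$,*
$$\int_{\Delta<t}g_j\,d\nu\le\int_{\Delta\le16t}g_j\,d\beta.$$

*Proof.* Let $G=\max\{g_j(u):u\ge0,\ \Delta(u)=16t\}$. The atoms of $\omega$ at distance $16t$ from $1$ contribute at least $cMGp(H/t)^{5/2}$ to $\int g_j\,d\omega$. It therefore suffices to prove, with $C$ independent of $M$, that
$$\int_{\Delta<t}g_j\,d\sigma_+\le\int_{\Delta\le16t}g_j\,d(\sigma_-+\tau)+CGp(H/t)^{5/2}.\tag{9}$$

*Case $\Delta(j/\lambda)\le16t$.* By unimodality, $g_j\le G$ on $\{\Delta>16t\}$. Claim 3.1 gives
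$$\int g_j\,d\sigma_+\le\int g_j\,d(\sigma_-+\tau)\le\int_{\Delta\le16t}g_j\,d(\sigma_-+\tau)+CGp(H/t)^3.$$
Since $H/t\le20$, this implies (9).

*Case $\Delta(j/\lambda)>16t$.* Put $r=2t$. We claim that $|g_j(z)|\le G$ on the complex disc $|z-1|\le r$. On this disc,
$$|z|-\operatorname{Re}z\le\min\{r^2/2,\,2r\},$$
where the first bound follows from $2(|z|-\operatorname{Re}z)=|z-1|^2-(|z|-1)^2$.

We use the identity $(\ln g_j)'(u)=(j-\lambda u)/u$. If $j/\lambda>1+8r$, then $g_j(|z|)\le g_j(1+r)$, and
$$\ln\frac{g_j(1+8r)}{g_j(1+r)}\ge\frac{49\lambda r^2}{2(1+8r)}\ge\lambda\min\{r^2/2,\,2r\}.$$
If $j/\lambda<1-8r$, then $g_j(|z|)\le g_j(1-r)$, and
$$\ln\frac{g_j(1-8r)}{g_j(1-r)}\ge\frac{49\lambda r^2}{2}.$$
In both cases the claim follows from (3).

By Cauchy's estimate, the $l$-th Taylor coefficient of $g_j$ at $1$ has modulus at most $G(2t)^{-l}$. Let $P$ be the Taylor polynomial of degree two. Then $|g_j-P|\le G(\Delta/t)^3$ where $\Delta<t$, and $|P|\le2G(\Delta/t)^2$ where $\Delta\ge t$. So on all of $[0,\infty)$,
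$$|g_j\mathbf 1_{\Delta<t}-P|\le2G(\Delta/t)^{5/2}.$$
Since $\int P\,d\sigma=0$, the last estimate in (6) gives $\int_{\Delta<t}g_j\,d\sigma\le CGp(H/t)^{5/2}$. This implies (9). □

*Proof of Lemma 4.2.* Order the mass of each of the measures $g_j\nu$ and $g_j\beta$ by increasing $\Delta$, mixing tied points in proportion to their mass. Match points that have the same cumulative mass. By (7), all of $g_j\nu$ is matched, and this defines $K_j$. A point with $g_j(v)=0$ is left in place.

By Proposition 5.1, a point with $\Delta<2^ib$ is sent to a point with $\Delta\le16\cdot2^ib$. For exceptional $v$, choose $i$ with $\Delta(v)<2^ib\le2\Delta(v)$. For regular $v$, take $i=0$ and note that $16b\le H$.

Finally, the regular atoms come first in $g_j\nu$, with total mass $\ell(j)g_j(1)/Z$. The point $1$ comes first in $g_j\beta$, with mass at least $g_j(1)/Z$. This gives the probability bound. □

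### 5.2 Proof of Lemma 4.3

Put $\zeta=\lambda(H+H^2)$, $j_0=1/(\lambda H^2)$ and $\gamma=\ln(1+H)\ge H/(1+H)$. We first show that
$$\frac\lambda j\cdot\frac{g_j(1+H)}{g_j(1)}=\frac\lambda j\,e^{j\gamma-\lambda H}\ge e^{j\gamma/2}\qquad(j\ge j_0).\tag{10}$$
For such $j$, both $j$ and $j\gamma$ are at least $1/\zeta$. Also $j/\lambda\le(jH)^2\le(j\gamma e^\gamma)^2$. Hence, for small $\zeta$,
$$\lambda H+\ln(j/\lambda)\le1+2\ln(j\gamma)+2\gamma\le j\gamma/2,$$
which proves (10).

Let $X=\{x\in I:N_x\ge j_0\}$. The elements of $I\setminus X$ contribute at most $\delta^2j_0\cdot2\lambda n=2pn$ to $W$. So $X$ contributes at least $W/2$.

We change the law of $S$ to favor frequent elements. Let $S'$ contain each $x\in X$ independently with probability $\min\{1,pN_x/\lambda\}$. For every $S_0\subseteq X$,
$$\Pr[S=S_0]\ge e^{-2pn}p^{|S_0|}\ge e^{-2pn}\Pr[S'=S_0]\prod_{x\in S_0}\frac\lambda{N_x}.$$
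Let $E$ be the event $|S'|\le5pn$, and let $Y=\frac\gamma2\sum_{x\in S'}N_x$. By (10), the expectation in the lemma is at least $e^{-2pn}\,\mathbb E[\mathbf 1_Ee^Y]$.

We have $\mathbb E|S'|\le2pn$ and $pn\ge1$. Markov's inequality gives $\Pr[E]\ge\frac12$, and also $\Pr[E\mid x\in S']\ge\frac12$ for each $x\in X$. Thus $\mathbb E[Y\mid E]\ge\mathbb E[Y\mathbf 1_E]\ge\mathbb EY/2$. By Jensen's inequality,
$$\mathbb E[\mathbf 1_Ee^Y]\ge\tfrac12e^{\mathbb EY/2}.$$

Concavity of the logarithm gives $\gamma\ge\delta\ln(1+p^{-1/2})$. We also have $\gamma p/\lambda\ge\delta^2/\zeta$. Therefore
$$\mathbb EY=\frac12\sum_{x\in X}\min\left\{\gamma N_x,\frac{\gamma p}\lambda N_x^2\right\}\ge\frac W4\min\left\{\ln(1+p^{-1/2}),\frac1\zeta\right\}.$$
For small $p$ and $\zeta$ this is at least $2(B+1)W$. Since $2pn+\ln2\le W$, the lemma follows. □

## 6 APPLYING THE LEMMAS

We now show that a polynomial with nonnegative coefficients and small degree can barely separate close from far.

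**Theorem 6.1.** *There are absolute constants $c,C>0$ such that the following holds under (2), for every sufficiently large $C_0$. Let $q\le cQ$, let $f:[n]^q\to[0,\infty)$, and put $A(\mu)=\mathbb E_{\mu^q}f$. If $A\le\alpha$ on close distributions and $A\ge\alpha'\ge0$ on far ones, then $\alpha'\le(1+C/m)\alpha$.*

*Proof.* **Parameters.** Take $\delta=2\varepsilon$. Below we obtain an absolute constant $C_3\ge1$ that does not depend on the choice of $h$. Every interval $[x,10x]$ with $x>0$ contains $h+h^2$ for some admissible $h$, so we can choose
$$8C_3/\rho\le H\le80C_3/\rho.$$
Then $C_3pH\le\eta/2$ and $p=\Theta(\eta^2/\varepsilon^2)$. By (2), $p$ is small and $pn=\Theta(m)$ is large.

Put $L=4\ln(pn)$, construct $\nu$ and $\beta$, and set $\lambda=q/(n\bar v)$. By (8), $\bar v\in[\frac12,2]$. Since $h^2\le\min\{H,H^2\}$, the hypothesis $q\le cQ$ makes both $\lambda(H+H^2)$ and $\lambda h^2L$ at most $O(c)$. For small $c$, all the preceding lemmas apply.

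**Weight vectors.** Averaging over permutations of the samples, we may assume that $f$ depends only on their histogram $N$. Write $|N|=\sum_xN_x$ and $g_N(v)=\prod_xg_{N_x}(v_x)$. Let $\chi=e^{-q}q^q/q!$, which is at least $1/(3\sqrt q)$. Define
$$F(v)=\frac1\chi\sum_{|N|=q}f(N)g_N(v),\qquad w(v)=\frac1\chi\sum_{|N|=q}g_N(v).$$
Independent Poisson counts conditioned on their sum are multinomial, so $F(v)=w(v)A(v/\|v\|_1)$. With $s=\lambda\|v\|_1/q$ we have $w(v)=(se^{1-s})^q$, and hence
$$1-q(s-1)^2\le w(v)\le1.$$
Under $\nu^n$ the mean of $s$ is $1$. So (8) gives
$$\bar w:=\int w\,d\nu^n\ge1-C\lambda\delta^2\ge\tfrac12,\tag{11}$$
where we used $\lambda\delta^2=p\lambda H^2\le p$.

We claim that
$$\int w\,d\beta^n\le\bar w+O(1/(pn)).\tag{12}$$
The total mass of $\beta^n$ is $1+O((pn)^{-3})$. If $\delta\le1/(pn)$, then (12) follows from $w\le1$ and (11), because $\lambda\delta\le1$. Otherwise $q=O(n/H^2)=O(pn/\delta^2)=O((pn)^3)$. By (7), the differences $\int g_N\,d\beta^n-\int g_N\,d\nu^n$ are nonnegative, and their sum over all $N$ is $O((pn)^{-3})$. Dividing by $\chi$ proves (12) in this case too.

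**Close and far vectors.** Let $\mathcal C=\{u:\sum_x\Delta(u_x)\le\eta n/2\}$. Normalizing $u/n$ at most doubles its distance from $U_n$, so
$$F(u)\le\alpha w(u)\le\alpha\qquad(u\in\mathcal C).\tag{13}$$

Let $\mathcal G$ be the set of vectors $v$ in the support of $\nu^n$ such that

- each of $1+\delta$ and $1-\delta$ occurs at least $0.4n$ times, and
- the exceptional coordinates satisfy $\sum\Delta(v_x)\le C_1pHn$.

For a large constant $C_1\ge1$, Chebyshev's inequality with (6) and (8) gives $\nu^n(\mathcal G)\ge1-O(1/(pn))$. Every $v\in\mathcal G$ has $\|v\|_1\le1.6n$, so it represents a distribution at distance at least $0.8\delta/1.6=\varepsilon$ from uniform. Consequently,
$$\int_{\mathcal G}F\,d\nu^n\ge\alpha'\big(\bar w-O(1/(pn))\big).\tag{14}$$

For a pair $(v,N)$, let $I$ be the set of regular coordinates of $v$, and let $W=\sum_{x\in I}\kappa(N_x)$. Expand $F$ and write the left side of (14) as $\Sigma_1+\Sigma_2$. Here $\Sigma_1$ collects the pairs with $W<4pn$, and $\Sigma_2$ collects the rest.

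**Case $W<4pn$.** Draw $u_x\sim K_{N_x}(v_x,\cdot)$ independently for all $x$. By Lemma 4.2, Claim 3.2 and the inequality $1-1/\ell\le\ln\ell$, a regular coordinate has $u_x\ne1$ with probability at most $C(p+\kappa(N_x))$.

The expected number of such coordinates is thus at most $C_2pn$, for a constant $C_2\ge1$. By Chebyshev's inequality, there are at most $2C_2pn$ of them with probability at least $1-1/(pn)$. In that event,
$$\sum_x\Delta(u_x)\le C_3pHn,\qquad C_3:=32C_1+2C_2,$$
and so $u\in\mathcal C$. The product of the kernels maps $g_N\nu^n$ to a measure bounded by $g_N\beta^n$. Since $f\ge0$, we conclude from (12) and (13) that
$$\Big(1-\frac1{pn}\Big)\Sigma_1\le\int_{\mathcal C}F\,d\beta^n\le\alpha\big(\bar w+O(1/(pn))\big).\tag{15}$$

**Case $W\ge4pn$.** Drop the first condition in the definition of $\mathcal G$, which can only increase $\Sigma_2$. Condition on $I$ and on exceptional weights that satisfy the second condition. The regular weights are then independent, and equal $1\pm\delta$ with probabilities $a_\pm/(a_++a_-)$.

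For $S\subseteq I$, let $v^S$ have weight $1+H$ on $S$, weight $1$ on $I\setminus S$, and the given exceptional weights elsewhere. By Claim 3.2, (6) and $W\ge4pn$, there is a constant $C_4$ such that
$$\mathop{\mathbb E}_v g_N(v)=g_N(v^\emptyset)\prod_{x\in I}\frac{\ell(N_x)}{a_++a_-}\le e^{C_4W}g_N(v^\emptyset).$$
Lemma 4.3 with $B=C_4+1$ now gives
$$\mathop{\mathbb E}_v g_N(v)\le e^{-4pn}\mathop{\mathbb E}_S\big[\mathbf 1_{|S|\le5pn}\,g_N(v^S)\big].$$
The law of $S$ does not depend on $N$. Moreover, $v^S\in\mathcal C$ whenever $|S|\le5pn$, because $C_1+5\le C_3$. Multiply by $f(N)/\chi$, sum over $N$, apply (13), and remove the conditioning. This yields
$$\Sigma_2\le e^{-4pn}\alpha.\tag{16}$$

Combining (14), (15) and (16) with $\bar w\ge1/2$ gives $\alpha'\le(1+O(1/(pn)))\alpha$. □

*Proof of Theorem 1.2.* By Lemma 4.1, a correct tester has $\alpha'/\alpha\ge1+2c_0/T\ge1+2c_0C_0/m$. For large $C_0$, Theorem 6.1 forces $q>cQ$. □

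*Proof of Theorem 1.1.* Replacing $\eta$ by $\min\{\eta,\varepsilon/C_0\}$ only makes the problem easier. Then (2) holds for large $n$. With constants depending on $\eta$ and $\varepsilon$, we have $m=\Theta(n)$ and $Q=\Theta(n/\log n)$. □

## 7 MATCHING TESTERS

### 7.1 Proof of Theorem 1.3

The passage from testers to polynomials can be reversed.

**Lemma 7.1.** *Let $\Psi$ be an everywhere convergent power series in $n$ variables with nonnegative coefficients, and let $B>0$. Suppose that $\Psi(n\mu)\le B$ for every close $\mu$. Suppose also that for every far $\mu$ there is a vector $v$ with $0\le v\le n\mu$ coordinatewise, such that*
$$\Psi(v)\ge12B,\qquad\Psi(2v)\le2^q\Psi(v).$$
*Then there is a private-coin AND-rule tester with $n^q$ nodes and $q$ samples per node.*

*Proof.* Let $P$ consist of the terms of $\Psi$ of degree at most $q$. At $v$, the omitted terms sum to at most $2^{-q-1}\Psi(2v)\le\Psi(v)/2$. So $P(n\mu)\ge6B$ for far $\mu$, while $P(n\mu)\le B$ for close $\mu$.

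Each monomial in $\mu$ of degree at most $q$ is the probability of an event about $q$ samples. Hence $P(n\mu)/(3B)=\mathbb E_{\mu^q}f$ for some $f\ge0$. Taking $\mu=U_n$ shows that $f\le n^q$.

Let each node raise an alarm on input $x$ with probability $f(x)/n^q$. A close distribution is rejected with probability at most $1/3$, and a far one is accepted with probability at most $e^{-2}$. □

All our series have the form $\Psi(v)=\prod_xe^{\psi(v_x)}$. Write
$$\tilde\psi(u)=\psi(u)-\psi(1)-\psi'(1)(u-1).$$
The linear terms cancel on distributions, so $\ln\Psi(n\mu)=n\psi(1)+\sum_x\tilde\psi(n\mu_x)$.

**Fact 7.2.** *Suppose that $\psi''\ge0$, that $\int_0^\infty\psi''\le J$, and that $\psi''\ge\gamma$ on $[1,1+\varepsilon/2]$. Then $\sum_x\tilde\psi(n\mu_x)$ is at most $J\eta n$ for close $\mu$, and at least $\gamma\varepsilon^2n/8$ for far $\mu$.*

*Proof.* We have $0\le\tilde\psi\le J\Delta$, which gives the first bound. For far $\mu$, the average of $(n\mu_x-1)_+$ is at least $\varepsilon/2$. By Jensen's inequality the sum is at least $n\tilde\psi(1+\varepsilon/2)\ge\gamma\varepsilon^2n/8$. □

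We give one tester for each term of $Q$.

**A tester with $O(n\rho)$ samples.** Put $\theta=64\rho$ and
$$e^{\psi(u)}=e^{\theta u}\cosh(\theta(u-1))=\tfrac12\big(e^\theta+e^{-\theta}e^{2\theta u}\big).$$
This series has nonnegative coefficients. Since $\theta\varepsilon\le1$, Fact 7.2 applies with $J=2\theta$ and $\gamma=\theta^2/2$. Its two bounds are $128m$ and $256m$.

Take $B=e^{n\psi(1)+128m}$ and $v=n\mu$. Since $\Psi(2v)\le e^{2\theta n}\Psi(v)$, Lemma 7.1 applies with $q=O(n\rho)$.

**A tester with $O(n\rho^2)$ samples.** By the previous construction, we may assume $\rho\le1/128$. Put $\theta=64\rho$ and $e^{\psi(u)}=\cosh(\theta u)$. Fact 7.2 applies with the same $J$ and $\gamma$, and we again take $B=e^{n\psi(1)+128m}$. This time
$$\ln B\le\theta^2n/2+128m=O(n\rho^2).$$
We have $\Psi(0)=1$. So for far $\mu$ we can scale $n\mu$ down to a vector $v$ with $\Psi(v)=12B$. The inequality $\cosh2x\le\cosh^4x$ gives $\Psi(2v)\le(12B)^3\Psi(v)$. Lemma 7.1 applies with $q=O(n\rho^2)$.

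**A tester with $O(n(\rho+\rho^2)/\ln m)$ samples.** We may assume $1/\ln m\le\rho\le\ln m$, since otherwise another term of $Q$ is smaller. We write $\Lambda$ for any quantity bounded by a constant times a fixed power of $\ln m$. Recall that $m\ge C_0^2$ is large.

Choose $h>0$ with $h+h^2=c_1/\rho$, for a small constant $c_1$. Then $h\le\Lambda$ and $1/h\le\Lambda$, and (2) gives $h\ge2\varepsilon$. With $s(t)=(\sin t/t)^6$, define $\phi$ by
$$\phi''(u)=s\Big(\frac{\sqrt u-1}h\Big)+s\Big(\frac{\sqrt u+1}h\Big),\qquad\phi(\infty)=\phi'(\infty)=0.$$
The function $\phi$ is nonnegative, convex and decreasing. It satisfies $|\phi^{(i)}(u)|\le\Lambda(1+u)^{-1-i}$ for $i=0,1,2$. We use
$$e^{\psi(u)}=e^{\lambda u}\big(1+\theta\phi(u)\big),\qquad\lambda=\frac{36}{h^2\ln m},\qquad\theta=m^{-1/2}.$$

*The coefficients are nonnegative.* The Fourier transform of $y\mapsto\phi''(y^2)$ is supported in $[-6/h,6/h]$. The identities $\frac d{dy}\phi^{(i)}(y^2)=2y\phi^{(i+1)}(y^2)$ for $i=0,1$, in which all functions are integrable, show that the same holds for $\phi'(y^2)$ and then for $\phi(y^2)$. By Fourier inversion,
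$$\phi(u)=\int_{-6/h}^{6/h}a(\xi)\cos(\xi\sqrt u)\,d\xi,\qquad\int|a|\le\Lambda.$$
For a standard Gaussian $G$,
$$e^{\lambda u}\cos(\xi\sqrt u)=e^{\xi^2/(4\lambda)}\,\mathbb E\left[\cosh\big(G\sqrt{2\lambda u}\big)\cos\frac{\xi G}{\sqrt{2\lambda}}\right].$$
The hyperbolic cosine has nonnegative coefficients in $u$, and its expectation is $e^{\lambda u}$. Also $e^{\xi^2/(4\lambda)}\le m^{1/4}$ for $|\xi|\le6/h$. So the $j$-th coefficient of $e^{\lambda u}\phi(u)$ has modulus at most $\Lambda m^{1/4}\lambda^j/j!$. As $\theta\Lambda m^{1/4}\le1$, the series for $e^\psi$ converges everywhere and has nonnegative coefficients.

*The series separates close from far.* Substituting $u=y^2$ gives $\int_0^\infty\phi''=O(h+h^2)$, which is at most $1/(128\rho)$ for small $c_1$. We also have $\phi''\ge1/2$ on $\{\Delta\le\min\{h,1\}/4\}$, an interval that contains $[1,1+\varepsilon/2]$. By Fact 7.2, the sum $\sum_x\tilde\phi(n\mu_x)$ is at most $\varepsilon^2n/128$ for close $\mu$ and at least $\varepsilon^2n/16$ for far $\mu$.

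The same lower bound on $\phi''$ gives $\tilde\phi\ge\min\{\Delta^2,\Delta\}/\Lambda$. The first two derivatives of $\ln(1+\theta\phi)-\theta\phi$ are bounded by $\theta^2\Lambda$. Hence
$$|\tilde\psi-\theta\tilde\phi|\le\theta^2\Lambda\min\{\Delta^2,\Delta\}\le\tfrac12\theta\tilde\phi.$$
The values of $\ln\Psi$ on far distributions therefore exceed those on close distributions by at least
$$\Big(\frac1{32}-\frac3{256}\Big)\theta\varepsilon^2n=\frac{5\sqrt m}{256\rho^2}\ge\ln12.$$

Finally, $\phi$ is decreasing, so $\Psi(2n\mu)\le e^{\lambda n}\Psi(n\mu)$. Since $1/h^2=O(\rho+\rho^2)$, Lemma 7.1 applies with $q=O(n(\rho+\rho^2)/\ln m)$. This completes the proof of Theorem 1.3. □

### 7.2 Testing with Shared Coins

*Proof of Theorem 1.4.* Put $q=1+\lceil72/\varepsilon\rceil$ and $s=\varepsilon n/6$. The nodes share independent exponential variables $E_x$ of mean $1$, and set $b_x=1+sE_x$ for $x\in[n]$. A node whose $q$ samples all equal $x$ raises an alarm with probability $b_x^{-q}$. Otherwise it stays silent.

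Write $v=n\mu$. Given the shared coins, the expected number of alarms among $2n^q$ nodes is $2\sum_x(v_x/b_x)^q$.

If $\mu$ is far, then
$$\Pr[v_x\le b_x\text{ for all }x]=\exp\Big(-\frac1s\sum_x(v_x-1)_+\Big)\le e^{-3}.$$
So the network accepts with probability at most $e^{-3}+e^{-2}<1/3$.

Now let $\mu$ be close. The density of $b_x$ is at most $1/s$, so the rejection probability is at most
$$2\sum_x\mathbb E\min\{1,(v_x/b_x)^q\}\le\frac2s\sum_x\Big((v_x-1)_++\frac{v_x}{q-1}\Big)\le\frac{12}\varepsilon\Big(\frac\eta2+\frac1{q-1}\Big)\le\frac13.\qquad\square$$

## REFERENCES

[1] J. Acharya, C. L. Canonne, and H. Tyagi. 2018. Distributed Simulation and Distributed Inference. arXiv:1804.06952.

[2] A. Andoni. 2017. High Frequency Moments via Max-Stability. In *ICASSP 2017*.

[3] A. Andoni, R. Krauthgamer, and K. Onak. 2011. Streaming Algorithms via Precision Sampling. In *FOCS 2011*.

[4] C. L. Canonne, A. Jain, G. Kamath, and J. Li. 2022. The Price of Tolerance in Distribution Testing. In *COLT 2022*. arXiv:2106.13414.

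[5] O. Fischer, U. Meir, and R. Oshman. 2018. Distributed Uniformity Testing. In *PODC 2018*.

[6] J. Jiao, Y. Han, and T. Weissman. 2018. Minimax Estimation of the $L_1$ Distance. *IEEE Transactions on Information Theory* 64, 10.

[7] L. Kania, T. Manole, L. Wasserman, and S. Balakrishnan. 2025. Testing Imprecise Hypotheses. arXiv:2510.20717.

[8] O. Lepski, A. Nemirovski, and V. Spokoiny. 1999. On Estimation of the $L_r$ Norm of a Regression Function. *Probability Theory and Related Fields* 113.

[9] U. Meir. 2021. Comparison Graphs: A Unified Method for Uniformity Testing. In *ITCS 2021*. arXiv:2012.01882.

[10] U. Meir, D. Minzer, and R. Oshman. 2019. Can Distributed Uniformity Testing Be Local? In *PODC 2019*.

[11] L. Paninski. 2008. A Coincidence-Based Test for Uniformity Given Very Sparsely Sampled Discrete Data. *IEEE Transactions on Information Theory* 54, 10.

[12] M. Parnas, D. Ron, and R. Rubinfeld. 2006. Tolerant Property Testing and Distance Approximation. *Journal of Computer and System Sciences* 72, 6.

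[13] G. Valiant and P. Valiant. 2011. Estimating the Unseen: An $n/\log(n)$-Sample Estimator for Entropy and Support Size, Shown Optimal via New CLTs. In *STOC 2011*.

[14] G. Valiant and P. Valiant. 2011. The Power of Linear Estimators. In *FOCS 2011*.

[15] Y. Wu and P. Yang. 2016. Minimax Rates of Entropy Estimation on Large Alphabets via Best Polynomial Approximation. *IEEE Transactions on Information Theory* 62, 6.
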